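# A Dichotomy for Value Functions of Quadratic Integer Programs and the Undecidability of Superadditivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the value function of $\max\{\frac12(Wx)^TQ(Wx)+c^Tx \mid Gx\le\beta,\ x\in\mathbb Z^n_+\}$, where the data are integral, $W\ge0$, and the feasible sets are bounded. We show that it has a rational generating function for all $G$, $W$ and $c$ if and only if $Q$ is negative semidefinite, has rank one, or is entrywise nonnegative with exactly one positive eigenvalue. For every other $Q$, each recursively enumerable set containing $0$ is a projection of a linear section of the minimal tenders of some instance. We then show that superadditivity of the value function is undecidable, already for a fixed convex quadratic part of rank two and a fixed 0–1 constraint matrix. It is decidable for concave objectives and for rank one. We settle its decidability for every $Q$ outside a subclass of the indefinite matrices with one positive eigenvalue.

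## 1 Introduction

Fix a symmetric integer matrix $Q$. A *$Q$-instance* is a family of quadratic integer programs (QIPs)

$$z(\beta)=\max\{f(x)\mid Gx\le\beta,\ x\in\mathbb Z^n_+\},\qquad f(x)=\tfrac12(Wx)^TQ(Wx)+c^Tx, \tag{1}$$

indexed by $\beta\in\mathbb Z^m$. The dimensions $m$ and $n$ are arbitrary, so $Q$ specifies the type of the nonlinearity without limiting the size of the problem. Every QIP has this form with $W=I$. Two assumptions hold throughout:

**A1** The data $G$, $W$ and $c$ are integral, and $W$ is entrywise nonnegative.

**A2** The feasible sets are bounded, i.e., $\{x\in\mathbb R^n_+\mid Gx\le0\}=\{0\}$.

Let $D\subseteq\mathbb Z^m$ be the set of feasible right-hand sides, and set $z=-\infty$ outside $D$. A vector $\beta\in D$ is a *minimal tender* if $z(\beta-e_i)<z(\beta)$ for all $i$, or equivalently, if every optimal solution satisfies $Gx=\beta$. We denote the set of minimal tenders by $\Theta$. The function $z$ is *superadditive* if $z(\beta)+z(\beta')\le z(\beta+\beta')$ for all $\beta,\beta'\in D$.

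Özaltın, Prokopyev and Schaefer [21] solve two-stage stochastic QIPs by tabulating $z$ on a box and then searching over the tenders, or only over the minimal ones. Their first algorithm takes superadditivity as a hypothesis, and they give sufficient conditions for it. They identify the size of the table as the main obstacle and suggest generating functions as a remedy. This raises two questions. *For which $Q$ can the table always be replaced by one rational generating function, valid for all right-hand sides? And can the superadditivity hypothesis be checked?*

Some restriction on $Q$ is needed for the first question. For example,

$$\max\{x_1^2-x_1x_2+x_2\mid x\le\beta,\ x\in\mathbb Z^2_+\}=\max\{\beta_1^2,\beta_2\}$$

changes its formula along a parabola.

We answer the first question completely. For three classes of matrices, $z$ is piecewise quasi-polynomial and $\Theta$ is a finite union of translated, finitely generated monoids, as in linear integer programming. For every other matrix, including the $2\times2$ identity, minimal tenders can encode arbitrary Diophantine equations.

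The answer to the second question is negative. Superadditivity is undecidable even on a family of instances whose values $z(\beta)$ can be computed in polynomial time. For a family of the same kind, checking it on a given box is coNP-complete. We also give decision procedures, which show that rank two is the exact threshold for undecidability.

Section 2 reviews earlier work, and Section 3 states the results. Sections 4 and 5 prove the two halves of the dichotomy. Section 6 treats superadditivity, and Section 7 lists what remains open.

## 2 Literature Review

### 2.1 Value Functions of Integer Programs

Blair and Jeroslow [2] characterize the value functions of linear integer programs, which are always superadditive. Minimal tenders are due to Kong et al. [14] and are studied further by Trapp et al. [22]. In the linear case these objects are definable in Presburger arithmetic, and so they have rational generating functions; see Woods [23], and De Loera et al. [4] for algorithms.

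For concave quadratic objectives, Hemmecke [11] and Murota et al. [20] construct finite test sets. The negative semidefinite case of our dichotomy follows from their work. Lee et al. [15] give conditions, depending on the constraint matrix, under which the Graver basis is a test set for a nonconcave quadratic. Recently, Ligthart [16] proved periodic convexity of the value function in separable convex minimization.

For indefinite objectives, the closest result is that of Lokshtanov [17, Lemma 7]: one of finitely many affine functions of $\beta$ always gives an optimal solution. Ari and Hildebrand [1] sharpen his algorithm. These results supply finitely many candidate formulas for $z$, but do not describe where each candidate is optimal. For continuous programs such regions need not be finite unions of polyhedra; see the discussion in Del Pia [5, Section 4]. We know of no earlier classification of the matrices $Q$ for which these regions are well behaved, and of no work on recognizing superadditivity beyond the sufficient conditions of [21].

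### 2.2 Undecidability

Jeroslow [13] deduces from the negative solution of Hilbert's tenth problem [19] that integer programming with quadratic *constraints* is undecidable. A quadratic objective alone gives a problem in NP [6]. Our undecidability results therefore come from varying $\beta$, and the main difficulty is to simulate many multiplications with a quadratic form in only two variables.

We use two familiar devices. One is the packing of several products into the digits of one product [19]; Bogart et al. [3] use a related idea in two-parameter Presburger arithmetic. The other is the placement of alternatives on a conic, as in the hardness proofs of [1, 12].

## 3 Main Results

### 3.1 Preliminaries

A *linear set* has the form $\{x^0+\sum_i\lambda_ir_i\mid\lambda\in\mathbb Z^k_+\}$ with integer vectors $x^0$ and $r_i$. The $r_i$ are its *periods*. A *semilinear set* is a finite union of linear sets. A formal series $\sum_\beta a_\beta t^\beta$ is *rational* if its product with some nonzero Laurent polynomial is a Laurent polynomial. For a vector $\xi$, we write $|\xi|$ for the sum of its coordinates.

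We use the following known results.

**F1** The semilinear sets are exactly the sets definable from integer linear inequalities by Boolean operations and quantifiers over $\mathbb Z$, and the conversion is effective [9]. Each is a finite disjoint union of linear sets with linearly independent periods [7]. Such a partition can be found by enumeration.

**F2** Every integer matrix $A$ has a finite computable *Graver basis* in its integer kernel. Each integer vector $h$ with $Ah=0$ is a sum of Graver basis elements $g$ such that every $g_j$ lies between $0$ and $h_j$ [10].

**F3** If a system of rational linear inequalities and one rational quadratic inequality has an integer solution, it has one of polynomial encoding length [6]. Hence one can decide whether a rational quadratic polynomial is positive somewhere on a semilinear set.

**F4** Every recursively enumerable set $E\subseteq\mathbb Z_+$ is the set of first coordinates of the nonnegative integer solutions of a finite system of integer polynomial equations [19]. By adding unknowns, the equations may be taken to have degree at most two.

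### 3.2 Statements

**Definition 3.1** *The matrix $Q$ is* tame *if one of the following holds, and* wild *otherwise:*

* *(T1) $Q$ is negative semidefinite;*
* *(T2) $Q$ has rank at most one;*
* *(T3) $Q$ is entrywise nonnegative and has at most one positive eigenvalue.*

Eigenvalues are counted with multiplicity.

**Theorem 3.1** *The following are equivalent.*

* *(a) $Q$ is tame.*
* *(b) For every $Q$-instance, the set of pairs $(\beta,x)$ with $x$ optimal for $\beta$ is semilinear.*
* *(c) For every $Q$-instance, $D$ has a finite partition into linear sets on each of which $z$ agrees with a polynomial.*
* *(d) For every $Q$-instance, $\sum_{\beta\in D}z(\beta)t^\beta$ is rational.*
* *(e) For every $Q$-instance, $\Theta$ is semilinear.*

*For tame $Q$, the descriptions in (b)–(e) can be computed.*

**Theorem 3.2** *Let $Q$ be wild, and let $E\subseteq\mathbb Z_+$ be recursively enumerable with $0\in E$. There are a $Q$-instance, with $G$ having entries in $\{0,\pm1\}$, and a rational subspace $\mathcal V$ such that $E=\{\beta_1\mid\beta\in\Theta\cap\mathcal V\}$.*

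**Theorem 3.3** *(i) Suppose that $Q$ has a negative entry and at least two positive eigenvalues, and that $a^TQa>0$ for some $a\ge0$. Then there are fixed matrices $G$ and $W$ for which it is undecidable, given $c$, whether $z$ is superadditive. It is also undecidable whether $\Theta=\mathbb Z^m_+$. Every column of $G$ is a unit vector, and $W^TQW$ is positive semidefinite of rank two.*

*(ii) Superadditivity of $Q$-instances is decidable in each of the following cases:*

* *(S1) $Q$ is entrywise nonnegative;*
* *(S2) $Q$ has rank at most one;*
* *(S3) $a^TQa\le0$ for all $a\ge0$;*
* *(S4) $Q$ has at most one positive eigenvalue, and $a^TQb\ge0$ for all $a,b\ge0$ with $a^TQa\ge0$ and $b^TQb\ge0$.*

In case (S1), $z$ is always superadditive by [21, Proposition 3.8]. The only matrices not covered by Theorem 3.3 are indefinite, have exactly one positive eigenvalue, and violate both (S3) and (S4).

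**Corollary 3.1** *For positive semidefinite $Q$, superadditivity of $Q$-instances is undecidable exactly when $Q$ has a negative entry and rank at least two. For diagonal $Q$, it is undecidable exactly when $Q$ has a negative entry and at least two positive entries.*

**Proof:** A diagonal matrix with exactly one positive entry satisfies (S4) by the Cauchy–Schwarz inequality. All other cases are immediate from Theorem 3.3. ∎

## 4 Tame Matrices

In this section we append slack variables, so that the constraints read $Ax=\beta$, $x\in\mathbb Z^n_+$, with $A=[G\ \ I]$. We pad $W$ and $c$ with zeros and write $H=W^TQW$ and $\langle x,y\rangle=x^THy$. Since $W\ge0$, each of (T1)–(T3) and (S1)–(S4) passes from $Q$ to $H$.

### 4.1 Comparing Local Optima

Let $\mathcal L$ be the set of $x\in\mathbb Z^n_+$ such that

* (L1) $\langle x,g\rangle+f(g)\le0$ for every $g$ in the Graver basis of $A$ with $x+g\ge0$;
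* (L2) $c^Ty\le c^Tx$ for every $y\in\mathbb Z^n_+$ with $Ay=Ax$ and $Hy=Hx$.

By F1, $\mathcal L$ is semilinear. It contains all optimal solutions, because $\langle x,g\rangle+f(g)=f(x+g)-f(x)$, and because $Hy=Hx$ implies $\langle y,y\rangle=\langle x,x\rangle$. Its members need not be optimal, so we must compare them with one another.

A *comparison set* is a linear set of pairs $(x,y)\in\mathcal L^2$ with $Ax=Ay$. We write its elements as

$$(x^0+r,\ y^0+s),\qquad r=\sum_i\lambda_ir_i,\quad s=\sum_i\lambda_is_i,\quad\lambda\in\mathbb Z^k_+,$$

and put $\Delta(\lambda)=f(y^0+s)-f(x^0+r)$. The periods satisfy $r_i,s_i\ge0$ and $Ar_i=As_i$. The quadratic part of $\Delta$ is $\frac12(\langle s,s\rangle-\langle r,r\rangle)$.

**Lemma 4.1** *In a comparison set,*

1. *$\langle r_i,s_j\rangle\le\langle r_i,r_j\rangle$ and $\langle r_i,s_j\rangle\le\langle s_i,s_j\rangle$ for all $i,j$;*
2. *if $Hr_i=Hs_i$, then $c^Tr_i=c^Ts_i$.*

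**Proof:** For $t\in\mathbb Z_+$ the point $x=x^0+tr_i+r_j$ lies in $\mathcal L$, and $x+(s_j-r_j)\ge0$. Decompose $s_j-r_j$ by F2. Each summand $g$ satisfies $x+g\ge0$, so (L1) with $t\to\infty$ gives $\langle r_i,g\rangle\le0$. Summing gives the first inequality, and the second follows by exchanging the roles of $x$ and $y$.

If $Hr_i=Hs_i$, then (L2) for $x^0+r_i$, compared with $x^0+s_i$, gives $c^Ts_i\le c^Tr_i$. The reverse inequality is symmetric. ∎

Call a comparison set *resolvable* if it has a computable finite partition into semilinear cells on each of which $\Delta$ is affine or has constant sign. Its subset where $f(y)>f(x)$ is then semilinear.

**Lemma 4.2** *A comparison set is resolvable if either*

1. *$\langle r,r\rangle=\langle s,s\rangle$ for all $\lambda$; or*
2. *$H$ has at most one positive eigenvalue, and all the numbers $\langle r_i,r_j\rangle$, $\langle r_i,s_j\rangle$, $\langle s_i,s_j\rangle$ are nonnegative.*

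**Proof:** In the first case $\Delta$ is affine. In the second case we use the following observation:

$$\text{if the Gram matrix of } a,b \text{ is positive semidefinite, then } Ha,Hb \text{ are linearly dependent.} \tag{2}$$

Indeed, $\mathbb R^n/\ker H$ has a negative definite subspace of codimension at most one, so it contains no positive semidefinite plane.

By Lemma 4.1, $0\le\langle r,s\rangle\le\min\{\langle r,r\rangle,\langle s,s\rangle\}$. Hence (2) applies to $r,s$ and gives $\langle r,r\rangle\langle s,s\rangle=\langle r,s\rangle^2$. If both $\langle r,r\rangle$ and $\langle s,s\rangle$ are positive, they must therefore be equal. Thus the polynomial

$$\langle r,r\rangle\,\langle s,s\rangle\,\big(\langle s,s\rangle-\langle r,r\rangle\big)$$

vanishes on $\mathbb Z^k_+$, and one of its three factors is identically zero. If it is the last one, we are in the first case. By symmetry we may assume $\langle r,r\rangle\equiv0$ and $\langle s,s\rangle\not\equiv0$.

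Now $\langle r_i,r_j\rangle=0$, and so $\langle r_i,s_j\rangle=0$, for all $i,j$. Choose $\lambda$ with $\langle s,s\rangle>0$. By (2), $Hr_i=\gamma Hs$ for some $\gamma$, and $0=\langle r_i,s\rangle=\gamma\langle s,s\rangle$ shows that $Hr_i=0$. If also $Hs_i=0$, then $\Delta$ does not depend on $\lambda_i$, by Lemma 4.1. We may therefore assume $Hs_i\ne0$ for all $i$.

Choose $C\ge1$ with $|\Delta(\lambda)-\frac12\langle s,s\rangle|\le C\max\{1,\|\lambda\|_\infty\}$. Form cells by fixing the set $J=\{j\mid\lambda_j>2C\}$ and the values $\lambda_j$ for $j\notin J$. If $\langle s_j,s_l\rangle=0$ for all $j,l\in J$, then $\Delta$ is affine on the cell.

Otherwise, every $i\in J$ has some $j\in J$ with $\langle s_i,s_j\rangle\ge1$. If not, (2) would make every $Hs_j$, $j\in J$, a multiple of $Hs_i$, and all these products would vanish. Taking $i$ with $\lambda_i$ largest, we get $\Delta\ge\frac12\lambda_i\lambda_j-C\lambda_i>0$ on the cell. ∎

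**Lemma 4.3** *If $H$ is tame, then $\{(x,y)\in\mathcal L^2\mid Ax=Ay,\ f(y)>f(x)\}$ is a computable semilinear set.*

**Proof:** Write $\{(x,y)\in\mathcal L^2\mid Ax=Ay\}$ as a finite union of comparison sets. Under (T1), Lemma 4.1 gives $\langle s-r,s-r\rangle\ge0$, so $Hs=Hr$ and the first case of Lemma 4.2 applies. Under (T3), the second case applies.

Under (T2), write $H=\gamma hh^T$ with $h$ integral. Then

$$\Delta=\tfrac{\gamma}{2}\,h^T(y-x)\;h^T(y+x)+c^T(y-x).$$

Refine the comparison sets so that $h^T(y-x)$ has constant sign on each. If it is zero, $\Delta$ is affine. By symmetry it remains to treat $h^T(y-x)\ge1$. Then $h^T(s_i-r_i)\ge0$ for all $i$, and equality implies $c^T(s_i-r_i)=0$ by Lemma 4.1. Hence $|c^T(y-x)|\le C\,h^T(y-x)$ for a computable $C$.

Where $|\gamma h^T(y+x)|>2C$, the sign of $\Delta$ is that of $\gamma h^T(y+x)$. Elsewhere $\gamma h^T(y+x)$ takes finitely many values, and $\Delta$ is affine once this value is fixed. ∎

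### 4.2 Describing the Value Function

**Proposition 4.1** *In Theorem 3.1, (a)⇒(b)⇒(c)⇒(d) and (b)⇒(e), all effectively.*

**Proof:** A point $x$ is optimal for $Ax$ exactly when $x\in\mathcal L$ and no $y\in\mathcal L$ with $Ay=Ax$ has $f(y)>f(x)$. So (a) implies (b) by Lemma 4.3 and F1. Also (b) implies (e), since $\beta\in D$ is a minimal tender exactly when all its optimal solutions have zero slack.

Assume (b). The lexicographically smallest optimal solutions form a semilinear set, which $A$ maps bijectively onto $D$. Partition it into linear sets with independent periods $r_i$. On each part the vectors $Ar_i$ are independent, since $A$ is injective there. Hence $x$ is an affine function of $\beta=Ax$ on that part, and $z(\beta)=f(x)$ is a polynomial. This gives (c).

Finally, assume (c). By F1 we may take each part to have independent periods $b_i$. The series of one part becomes a Laurent polynomial after multiplication by a sufficiently high power of $\prod_i(1-t^{b_i})$. This gives (d). ∎

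## 5 Wild Matrices

### 5.1 Reduction to a Plane

Call two strictly positive integer vectors $a,a'$ an *obtuse pair* if $a^TQa'<0$ and their Gram matrix with respect to $Q$ is positive definite.

**Lemma 5.1** *If $Q$ has rank at least two and a negative entry, and $a^TQa\ge0$ for all $a\ge0$, then an obtuse pair exists.*

**Proof:** Let $q_{ij}<0$. The Gram determinant is a nonzero polynomial in $(a,a')$. So there are positive rational vectors $a,a'$ near $e_i,e_j$ with $a^TQa'<0$ and nonsingular Gram matrix. For $\lambda,\mu\ge0$ the form is nonnegative at $\lambda a+\mu a'$, and it is at least as large at $\lambda a-\mu a'$. The Gram matrix is thus positive semidefinite, hence positive definite. Clear denominators. ∎

**Lemma 5.2** *If $Q$ is wild, there are integer vectors $a>0$ and $b$ with $a^TQa\ne0$, $a^TQb=0$ and $b^TQb>0$.*

**Proof:** If $Q$ has at least two positive eigenvalues, take any integer $a>0$ with $a^TQa\ne0$. The hyperplane $\{b\mid a^TQb=0\}$ meets a positive definite plane nontrivially.

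Otherwise $Q$ has exactly one positive eigenvalue, rank at least two, and a negative entry. It has no obtuse pair, so Lemma 5.1 and continuity give an integer $a>0$ with $a^TQa<0$. Since $Q$ is not negative semidefinite, the form is positive somewhere on $\{b\mid a^TQb=0\}$.

In both cases the hyperplane is rational, so $b$ can be taken integral. ∎

Double $a$ and $b$, so that $\alpha=\frac12a^TQa$ and $\frac12b^TQb$ are integers, and then replace $b$ by $2|\alpha|b$. This gives

$$\tfrac12(v_1a+v_2b)^TQ(v_1a+v_2b)=|\alpha|\,[v],\qquad [v]=\varepsilon v_1^2+\delta v_2^2,$$

with $\varepsilon=\pm1$ and an integer $\delta\ge2$. We write $[v,v']$ for the associated bilinear form. The open cone $\mathcal K=\{v\in\mathbb R^2\mid v_1a+v_2b>0\}$ contains $\mathbf e=(1,0)$.

**Remark 5.1** *Let $g_1,\dots,g_n\in\mathcal K$ and $c$ be rational, with common denominator $\Lambda$. Then $|\alpha|\Lambda^2\big([\sum_jx_jg_j]+c^Tx\big)$ has the form required in (1), where column $j$ of $W$ is $\Lambda(g_{j1}a+g_{j2}b)$. Positive scaling affects none of the properties we study, so we work directly with objectives $[\sum_jx_jg_j]+c^Tx$.*

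### 5.2 Encoding Diophantine Equations

A *scheme* consists of integer linear maps $w_k:\mathbb Z^d\to\mathbb Z^2$ and $\ell_k:\mathbb Z^d\to\mathbb Z$, $k=0,\dots,K$, with $\ell_0=0$. Given an integer $M\ge1$, put

$$f_k(\xi)=\big[M|\xi|\mathbf e+w_k(\xi)\big]+\ell_k(\xi).$$

A *witness* is a vector $\xi\in\mathbb Z^d_+$ with $f_0(\xi)>f_k(\xi)$ for all $k\ge1$.

**Proposition 5.1** *Let $\mathcal E$ be a finite system of integer polynomial equations of degree at most two in $p$ unknowns. There is a scheme with the following properties for every $M\ge1$.*

1. *Every witness has $\xi_d=1$, and $(\xi_1,\dots,\xi_p)$ solves $\mathcal E$.*
2. *For every solution $y\in\mathbb Z^p_+$ and every $L\ge2$, some witness beginning with $y$ satisfies $L\le|\xi|\le(L+|y|)^C$. The constant $C$ depends only on $\mathcal E$, $\delta$ and $M$.*

The idea is to divide the first coordinate of one planar vector by $\delta$ times the second. The quotient serves as a base $B$, and the remainder carries the unknowns as its digits.

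**Proof:** The coordinates of $\xi$ are named as follows: the unknowns $y_1,\dots,y_p$; coordinates $y_{ij}$ for $1\le i,j\le p$; coordinates $u$ and $B$; a padding coordinate; auxiliary coordinates introduced below; and $o=\xi_d$. Let

$$w_0(\xi)=(0,u),\qquad V=M|\xi|,\qquad U=\delta u,\qquad v=(V,u).$$

Adding an index $k$ with $w_k=w_0+s$ and $\ell_k=\ell$ imposes on witnesses the condition

$$2[v,s]+[s]+\ell<0. \tag{3}$$

We build the scheme by listing such conditions.

*Step 1: Linear conditions.* With $s=0$ we can impose any strict homogeneous linear inequality, and we impose $o>0$. With $s=(0,o)$ and $\ell=-3\delta u$ we impose $2uo+o^2<3u$. Together these say that $o=1$ and $u\ge2$. Any integer inequality $h(\xi)\le\gamma$ can now be imposed as $h(\xi)-(\gamma+1)o<0$, and hence so can any linear equation.

*Step 2: Products.* For integer linear forms $\pi,\pi',t,r$ in $\xi$, let $\Phi(\pi,\pi',t,r)$ denote the conditions

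$$0\le\pi\le\pi',\qquad 2\,|V\pi-U\pi'-t|+\varepsilon\pi^2+\delta\pi'^2<r.$$

The second condition is the pair of instances of (3) with $s=\pm(\varepsilon\pi,-\pi')$ and $\ell=\mp2t-r$. Under the first condition,

$$\pi'^2\le\varepsilon\pi^2+\delta\pi'^2\le(\delta+1)\pi'^2. \tag{4}$$

To *shift* a form $\pi$ means to introduce a new coordinate $\pi'$ and impose $\Phi(\pi,\pi',0,u)$. The intended value of $\pi'$ is $B\pi$. Using shifts and additions, as in Horner's rule, create coordinates with the intended values

$$T=B^3o,\qquad y_i'=By_i,\qquad X=\sum_{j=1}^py_jB^{j+3},\qquad t_i=\sum_{j=1}^py_{ij}B^{j+3}. \tag{5}$$

Also shift $X+T$. Finally, impose

$$\Phi(o,B,X,T),\qquad \Phi(y_i,y_i',t_i,T),\qquad y_{ij}<B\qquad(1\le i,j\le p), \tag{6}$$

together with the linear equations obtained from $\mathcal E$ by replacing each $y_iy_j$ with $y_{ij}$. None of the maps $w_k,\ell_k$ depends on $M$.

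*Step 3: Witnesses give solutions.* Let $\xi$ be a witness and put $\rho=V-UB$. The first condition in (6) gives $B\ge1$ and $|\rho-X|<T/2$. By (4), every shifted form satisfies $0\le\pi\le\pi'<\sqrt u$. In particular, $|\rho|<X+T<\sqrt u$. For each shift we therefore have

$$U\,|B\pi-\pi'|\le|V\pi-U\pi'|+|\rho|\,\pi<\frac u2+u<U.$$

Hence $\pi'=B\pi$, and (5) holds.

The second condition in (6) now gives $|\rho y_i-t_i|<B^3/2$ and $y_i^2<B$. Consequently,

$$|Xy_i-t_i|<(y_i+1)B^3/2<B^4.$$

Both $Xy_i$ and $t_i$ are multiples of $B^4$, so they are equal. All the numbers $y_iy_j$ and $y_{ij}$ lie in $[0,B)$. Comparing digits gives $y_{ij}=y_iy_j$, and so $y$ solves $\mathcal E$.

*Step 4: Solutions give witnesses.* Given a solution $y$, put $o=1$, $y_{ij}=y_iy_j$ and $B=M(\delta+2)(1+|y|^2)$. Give all auxiliary coordinates their intended values, which do not depend on $u$. Let $u\ge L$ be the least integer that exceeds the sum of the coordinates chosen so far and also exceeds $2X\pi+(\delta+1)\pi'^2$ for every shift.

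Since $M$ divides $B$ and $X$, the number $(\delta uB+X)/M$ is an integer, and it is at least $2u$. Choose the padding coordinate so that $|\xi|$ equals this number. Then $V-UB=X$. Every shift has $V\pi-U\pi'=X\pi$, so its condition holds by the choice of $u$. In (6) the absolute values vanish, and the conditions follow from (4) and $B>(\delta+1)\max\{1,y_1^2,\dots,y_p^2\}$. Thus $\xi$ is a witness, and all its coordinates are polynomially bounded in $L+|y|$. ∎

### 5.3 Realizing a Scheme as a QIP

For rational $\tau$ with $1+\varepsilon\delta\tau^2>0$, the matrix

$$R(\tau)=\frac1{1+\varepsilon\delta\tau^2}\begin{pmatrix}1-\varepsilon\delta\tau^2&-2\varepsilon\delta\tau\\2\tau&1-\varepsilon\delta\tau^2\end{pmatrix}$$

preserves $[\,\cdot\,]$. Choose distinct such numbers $\tau_0,\dots,\tau_K$ with $\omega_k=R(\tau_k)\mathbf e\in\mathcal K$; any distinct rationals near $0$ will do. Then $[\omega_k]=\varepsilon$ and, for $k\ne l$,

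$$[\omega_k-\omega_l]=\frac{4\delta(\tau_k-\tau_l)^2}{(1+\varepsilon\delta\tau_k^2)(1+\varepsilon\delta\tau_l^2)}>0.$$

Define linear maps

$$v_k(\xi)=R(\tau_k)\big(M|\xi|\mathbf e+w_k(\xi)\big),$$

so that $f_k(\xi)=[v_k(\xi)]+\ell_k(\xi)$. Their columns $g_{ki}=v_k(e_i)=M\omega_k+O(1)$ lie in $\mathcal K$ for large $M$, so Remark 5.1 applies to them.

Our QIPs have one block of variables $\xi^k\in\mathbb Z^d_+$ for each $k$. A solution is *pure* if at most one block is nonzero.

**Lemma 5.3** *There are $M_0$ and $\eta>0$, depending only on $\varepsilon$, $\delta$, the $w_k$ and the $\tau_k$, with the following property. Let $M\ge M_0$, let $h_0,\dots,h_K$ be linear forms with coefficients at most $\mu$ in absolute value, and let $\xi\in\mathbb Z^d_+$ satisfy $\eta M^2|\xi|>\mu$. Then every optimal solution of*

$$\max\Big\{\Big[\sum_kv_k(\xi^k)\Big]+\sum_kh_k(\xi^k)\ \Big|\ \sum_k\xi^k=\xi,\ \xi^k\in\mathbb Z^d_+\Big\} \tag{7}$$

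*is pure.*

**Proof:** Put $n_k=|\xi^k|$ and $N=|\xi|$. The objective equals

$$M^2\Big(\varepsilon N^2-\sum_{k<l}n_kn_l[\omega_k-\omega_l]\Big)+M\phi_1+\phi_2+\sum_kh_k(\xi^k),$$

where $\phi_1,\phi_2$ are quadratic forms independent of $M$. Define $\eta$ by $4\eta(K+1)=\min_{k\ne l}[\omega_k-\omega_l]$.

In a solution that is not pure, let $n_k\ge N/(K+1)$ be largest, and move the other $\nu=N-n_k>0$ units into block $k$. The first term increases by at least $4\eta M^2N\nu$. The old and new solutions have $\ell_1$-norm $N$ and are at distance $2\nu$. So $M\phi_1+\phi_2$ changes by at most $CMN\nu$ for a constant $C$, and the last term changes by at most $2\mu\nu$. For $M\ge M_0=C/\eta$ the total gain is at least $\nu(3\eta M^2N-2\mu)>0$. ∎

Take $h_k=\ell_k$, and take $M$ so large that Lemma 5.3 applies to every $\xi\ne0$. Replace the equations in (7) by

$$\sum_k\xi^k\le\beta',\qquad-\sum_k\xi^k\le\beta''. \tag{8}$$

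We obtain a $Q$-instance with $z(\xi,-\xi)=\max_kf_k(\xi)$ for all $\xi\in\mathbb Z^d_+$.

**Proof of Theorem 3.2:** Represent $E$ by a system $\mathcal E$ as in F4, and take the scheme of Proposition 5.1. Add to (8) the row $|\xi^0|\le\beta'''$, and let $\mathcal V=\{(\xi,-\xi,|\xi|)\mid\xi\in\mathbb R^d\}$.

A feasible right-hand side in $\mathcal V$ has $\xi\in\mathbb Z^d_+$, and the new row is redundant there. It is a minimal tender exactly when every optimal solution has $\xi^0=\xi$. This holds for $\xi=0$. For $\xi\ne0$, by Lemma 5.3, it holds exactly when $\xi$ is a witness. The first coordinates of the witnesses form $E$. ∎

**Proof of Theorem 3.1:** By Proposition 4.1, it remains to show that (d) and (e) fail for wild $Q$. Theorem 3.2 with a nonrecursive $E$ refutes (e), since rational sections and projections of semilinear sets are semilinear.

For (d), use (8) with $d=2$, $K=1$, $w_0=0$, $w_1=(0,\xi_1)$ and $\ell_1=-\delta\xi_2$. Then

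$$z(\xi,-\xi)=\varepsilon M^2|\xi|^2+\delta\max\{0,\xi_1^2-\xi_2\}.$$

Every $\beta\in D$ has $|\beta|\ge0$, with equality exactly at the points $(\xi,-\xi)$. Suppose that the generating function is rational. Taking the terms of lowest total degree in both factors shows that $\sum_\xi z(\xi,-\xi)\zeta^\xi$ is rational, where $\zeta=(t_1/t_3,t_2/t_4)$. The polynomial $\varepsilon M^2|\xi|^2$ contributes a rational series, so

$$Y=\sum_{\xi\in\mathbb Z^2_+}\max\{0,\xi_1^2-\xi_2\}\,\zeta^\xi$$

is rational as well. Collecting powers of $t_3$ and $t_4$ in the multiplier, we find a nonzero Laurent polynomial $\Pi(\zeta)$ such that $\Pi Y$ has finitely many terms.

Let $\zeta_1^i\zeta_2^j$ be the monomial of $\Pi$ with least $i$ and, subject to that, greatest $j$. For large $N$, only this monomial contributes to the coefficient of $\zeta_1^{N+i}\zeta_2^{N^2-1+j}$ in $\Pi Y$, and its contribution is nonzero. This is a contradiction. ∎

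**Remark 5.2** *The equivalence of (a), (b), (c) and (e) persists if we allow only $W=[I\ \ 0]$, so that $Q$ acts on its own variables and all other variables are linear. Introduce variables $x'=Wx$ by two sets of inequalities, and restrict their right-hand sides to zero.*

## 6 Recognizing Superadditivity

### 6.1 Decidable Cases

Cases (S3) and (S4) include wild matrices, so Theorem 3.1 does not suffice. We use the fact that superadditivity itself restricts the optimal solutions.

**Proof of Theorem 3.3(ii):** We may exclude (S1). In the notation of Section 4, let

$$\mathcal C=\{x\in\mathcal L\mid\langle e_j,x-e_j\rangle\ge0\text{ whenever }x_j\ge1\}.$$

This set is semilinear. If $z$ is superadditive, $\mathcal C$ contains every optimal $x$, because

$$f(x)=z(Ax)\ge f(e_j)+f(x-e_j)=f(x)-\langle e_j,x-e_j\rangle.$$

This is the necessary condition of [21, Corollary 3.2].

Every $x\in\mathcal C$ satisfies $\langle x,x\rangle\ge\sum_jH_{jj}x_j$. In a comparison set contained in $\mathcal C^2$, scaling $\lambda$ to infinity therefore gives $\langle r,r\rangle\ge0$ and $\langle s,s\rangle\ge0$ for all $\lambda\in\mathbb Z^k_+$. Under (S3) both vanish, and the first case of Lemma 4.2 applies. Under (S4) the second case applies. Under (S2) we use Lemma 4.3. In each case we can compute the semilinear set

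$$\mathcal C^*=\{x\in\mathcal C\mid f(y)\le f(x)\text{ for all }y\in\mathcal C\text{ with }Ay=Ax\}.$$

We claim that $z$ is superadditive if and only if

1. $A\mathcal C^*=D$; and
2. $f(x)+f(x')\le f(y)$ for all $x,x'\in\mathbb Z^n_+$ and $y\in\mathcal C^*$ with $Ay=A(x+x')$.

If $z$ is superadditive, $\mathcal C^*$ is the set of optimal solutions, and both conditions hold. Conversely, let $x,x'$ be optimal for $\beta,\beta'$. The two conditions give a solution for $\beta+\beta'$ of value at least $z(\beta)+z(\beta')$. The first condition is decidable by F1, and the second by F3. ∎

### 6.2 Undecidable Cases

From now on $Q$ satisfies the hypotheses of Theorem 3.3(i).

**Lemma 6.1** *The plane of Section 5.1 can be chosen so that $\varepsilon=1$ and $\mathcal K$ contains a vector with negative first coordinate.*

**Proof:** It suffices to find an obtuse pair $a,a'$. We then take $b=(a^TQa)a'-(a^TQa')a$, and $a'$ has a negative first coordinate in the basis $a,b$.

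If the form is nonnegative on the orthant, apply Lemma 5.1. Otherwise it takes both signs on the open orthant. Along a segment joining such points it has a simple zero $\bar a>0$, so $\bar a^TQ\bar a=0$ and $Q\bar a\ne0$. Since $Q$ has two positive eigenvalues, there is $g$ with $\bar a^TQg=0$ and $g^TQg=1$. Choose $h$ with $\bar a^TQh=\frac14$. The vectors $\bar a\pm tg+t^2h$ have Gram matrix

$$\frac{t^2}2\begin{pmatrix}3&-1\\-1&3\end{pmatrix}+O(t^3).$$

Take $t>0$ small, approximate by rational vectors, and clear denominators. ∎

The points $R(\tau)\mathbf e$ with $\tau$ rational are dense in the ellipse $[v]=1$. Given a scheme, we can thus choose $\tau_0$ with $\omega_0\in\mathcal K$ and $[\omega_0,\mathbf e]<0$. Choose distinct $\tau_1,\dots,\tau_K$ near $0$. Then fix $M\ge M_0$ so large that all $g_{ki}$ lie in $\mathcal K$ and, for all $i,j$ and all $k,l\ge1$,

$$[g_{0i},g_{0j}]>0,\qquad[g_{0i},g_{kj}]<0,\qquad[g_{0i},\mathbf e]\le-1,\qquad[g_{ki},g_{lj}]\ge[g_{ki},\mathbf e]>0. \tag{9}$$

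These choices do not depend on the forms $\ell_k$.

Add one variable $\theta\in\mathbb Z_+$. For $x=(\xi^0,\dots,\xi^K,\theta)$, put $v(x)=\theta\mathbf e+\sum_kv_k(\xi^k)$ and consider the instance

$$z(\beta,\sigma)=\max\Big\{F(x)\ \Big|\ \sum_k\xi^k\le\beta,\ \theta\le\sigma\Big\},\qquad F(x)=[v(x)]+\sum_{k\ge1}\big(\ell_k(\xi^k)-2[\mathbf e,v_k(\xi^k)]\big). \tag{10}$$

Its constraint columns are unit vectors, and its quadratic part is convex of rank two. Note that $z(0,1)=1$ and $F(x+x')=F(x)+F(x')+2[v(x),v(x')]$.

**Proposition 6.1** *If the scheme has no witness, then the value function (10) is superadditive and $\Theta=\mathbb Z^{d+1}_+$.*

**Proof:** Let $x,x'$ be optimal for two right-hand sides. Let $\xi$ be block $0$ of $x+x'$, and let $y$ be $x+x'$ with block $0$ set to zero. By (9), separating block $0$ from the other variables does not decrease the total value. Neither does merging the two block-$0$ parts, or merging the two remaining parts. Hence

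$$F(x)+F(x')\le f_0(\xi)+F(y).$$

If $y=0$, the right side equals $F(x+x')$, and we are done. Otherwise choose $k\ge1$ with $f_k(\xi)\ge f_0(\xi)$, and add $\xi$ to block $k$ of $y$. The result uses the same resources as $x+x'$, and its value is

$$F(y)+f_k(\xi)-2[\mathbf e,v_k(\xi)]+2[v(y),v_k(\xi)].$$

Since $y\ne0$, the last condition in (9) gives $[v(y),v_k(\xi)]\ge[\mathbf e,v_k(\xi)]$. The value is therefore at least $f_0(\xi)+F(y)$, which proves superadditivity.

Finally, $z$ is positive at every unit vector, since $z(e_i,0)\ge[g_{0i}]>0$ and $z(0,1)=1$. By superadditivity it is strictly increasing in each coordinate. ∎

**Proposition 6.2** *Let $\mu\ge1$ bound the absolute values of the coefficients of the $\ell_k$. There is a constant $C$, independent of the $\ell_k$, such that every witness with $|\xi|\ge C\mu$ satisfies $z(\xi,1)=z(\xi,0)$. If such a witness exists, then $z$ is not superadditive and $(\xi,1)\notin\Theta$.*

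**Proof:** All constants below may depend on $M$, but not on the $\ell_k$. Take an optimal solution for $(\xi,1)$ and put $\xi'=\sum_k\xi^k$. By (9), for some constant $C_1$ its value is at least $f_0(\xi)\ge|\xi|^2/C_1$ and at most $C_1(|\xi'|+\mu)^2$. Thus $|\xi'|\ge|\xi|/C_1-\mu$, and we can make $|\xi'|/\mu$ as large as needed by the choice of $C$.

For fixed $\theta\in\{0,1\}$ and fixed $\xi'$, the problem has the form (7) up to a constant, with linear coefficients $O(\mu)$. By Lemma 5.3, all of $\xi'$ lies in one block $k$. If $\xi_i'<\xi_i$, adding one unit of coordinate $i$ to that block changes $F$ by $2[v_k(\xi'),g_{ki}]+O(\mu)$, which is positive by (9). Hence $\xi'=\xi$.

If $k=0$, the value is

$$f_0(\xi)+\theta\big(1+2[\mathbf e,v_0(\xi)]\big)\le f_0(\xi).$$

If $k\ge1$, it is

$$f_k(\xi)+\theta-2(1-\theta)[\mathbf e,v_k(\xi)]\le f_k(\xi)+1\le f_0(\xi),$$

because the $f_k$ take integer values. Therefore $z(\xi,1)\le f_0(\xi)\le z(\xi,0)$, and equality holds by monotonicity. Since $z(0,1)=1$, superadditivity fails. ∎

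**Proof of Theorem 3.3(i):** Let $\mathcal E$ represent a recursively enumerable, nonrecursive set $E$, and take the scheme of Proposition 5.1. Given $\gamma\in\mathbb Z_+$, add two indices with

$$w_k=w_0,\qquad\ell_k(\xi)=\pm(\xi_1-\gamma\xi_d)-\xi_d. \tag{11}$$

The witnesses of the enlarged scheme are the old witnesses with $\xi_1=\gamma$. If $\gamma\notin E$ there are none, and if $\gamma\in E$ there are arbitrarily large ones.

Form (10) for the enlarged scheme. By Propositions 6.1 and 6.2, superadditivity and the equality $\Theta=\mathbb Z^{d+1}_+$ are each equivalent to $\gamma\notin E$. The choices of the $\tau_k$, of $M$, and of $\Lambda$ in Remark 5.1 do not depend on $\gamma$. So $G$ and $W$ are fixed, and only two entries of $c$ vary. ∎

The algorithms of [21] need superadditivity only on a finite box. Our construction also determines the complexity of that question.

**Corollary 6.1** *Under the hypotheses of Theorem 3.3(i), there are fixed $G$ and $W$ of the same kind for which the following problem is coNP-complete. Given $c$ and $\bar\beta$ in binary, decide whether $z(\beta)+z(\beta')\le z(\beta+\beta')$ for all integer $\beta,\beta'\ge0$ with $\beta+\beta'\le\bar\beta$.*

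**Proof:** In (10) a convex function is maximized over a product of simplices, whose vertices are integral and bounded in number. So $z$ can be evaluated in polynomial time, and the problem is in coNP.

Given positive integers $\gamma_1,\gamma_2,\gamma_3$, it is NP-complete to decide whether $\gamma_1s^2+\gamma_2s'=\gamma_3$ has a solution in positive integers [18], [8, Problem AN8]. Apply Proposition 5.1 to the system

$$y_6=(y_4+1)^2,\qquad y_1y_6+y_2(y_5+1)=y_3,$$

and impose $y_i=\gamma_i$ for $i=1,2,3$ as in (11). If there is no solution, $z$ is superadditive by Proposition 6.1. If there is one, its coordinates are at most $\max_i\gamma_i$. Propositions 5.1 and 6.2 then give a violation inside a box whose sides are bounded by a fixed polynomial in $\max_i\gamma_i$. ∎

## 7 Concluding Remarks

Rational generating functions describe the value functions of all $Q$-instances exactly when $Q$ is tame. The boundary for recognizing superadditivity is different. The forms $x_1^2+x_2^2$ and $-x_1x_2$ are both wild, yet superadditivity always holds for the first and is decidable for the second. For $x_1^2-x_1x_2+x_2^2$ it is undecidable.

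Several questions remain. We have not settled the decidability of superadditivity for indefinite matrices with one positive eigenvalue that violate (S3) and (S4). Our descriptions in the tame case are computable, but we give no bound on their size. The instances of Section 5 use equality constraints, and we have not classified the matrices $Q$ under the added restriction $G\ge0$. Finally, the number of rows in Theorem 3.3(i) is fixed but large, and we do not know the smallest number that suffices.
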